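\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\gft}{\mathrm{GFT}}
\newcommand{\eps}{\varepsilon}

\title{The Value of Public Broadcast for\\ Credible, Strategyproof Double Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether public broadcast makes it possible to credibly implement outcomes that no protocol can credibly implement without it. We answer this question for double auctions with $n$ unit-demand buyers and up to $n$ unit-supply sellers, run by an auctioneer who owns no units. Types and prices lie in $[0,1]$, protocols are strategyproof and individually rational, and only those who trade pay or are paid. If the auctioneer can broadcast a single price, a known rule is credible and loses at most $1$ in gains from trade. If instead all messages pass through the auctioneer, who controls their timing and can impersonate traders, then no number of rounds, collateral, or cryptography recovers this guarantee. With $n$ i.i.d.\ traders on each side and densities that are positive and Lipschitz near the clearing price, every credible protocol loses at least $(C-o(1))\sqrt n$ for an explicit $C>0$. We attain this constant using ideal commitments; for uniform types, a price fixed in advance already attains it. If the clearing price depends on an unknown state and types have full support, the loss is $\Omega(n)$. With $m$ states, the worst-case fraction of the optimal gains that is attainable in large markets is exactly $1/m$.
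\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of an exchange is to discover a price. When buyers are eager the price should rise, and when sellers are eager it should fall. But a price that moves creates an opportunity for whoever runs the exchange. Suppose the market sometimes clears at \$4 and sometimes at \$6. An auctioneer who speaks to each trader in private can tell the sellers that it cleared at \$4, tell the buyers that it cleared at \$6, and keep the difference. No trader has seen anything that contradicts the rules.

Akbarpour and Li~\cite{AL20} call a mechanism \emph{credible} if no such undetectable deviation is profitable. Their communication model is \emph{centralized}: every message passes through the auctioneer. Chitra, Ferreira, and Kulkarni~\cite{CFK} asked what changes when a public broadcast channel, such as a blockchain, is available. They showed that the deferred revelation auction of Ferreira and Weinberg~\cite{FW20} becomes credible for all $\alpha$-strongly regular distributions with $\alpha>0$, although its centralized version can fail to be credible when $\alpha<1$.

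That result separates two versions of one protocol. The \emph{outcome} of the protocol, Myerson's optimal auction, was already credibly implementable without broadcast, using commitments, deposits, and a constant expected number of rounds~\cite{EFW22}. So a more basic question remains. Does broadcast make credible some outcome that is out of reach for every centralized protocol? If so, how much is that outcome worth? The answer is not obvious, since a centralized protocol may hide the bids, prove in zero knowledge that the price is correct, hold large deposits, and pay the auctioneer enough to make cheating unattractive.

We show that in a two-sided market none of this replaces broadcast, and we determine the cost of doing without it. We study \emph{exchanges}: protocols for trading identical units between unit-demand buyers and unit-supply sellers, with types and prices in $[0,1]$, in which traders who do not trade neither pay nor are paid. The auctioneer owns no units and has no use for them. As in~\cite{FW20,CFK}, a centralized auctioneer controls the timing of messages, and traders can neither authenticate nor count one another. All exchanges below are strategyproof and individually rational. The \emph{loss} of an exchange is the amount by which its expected gains from trade fall short of the optimum, which is of order $n$ in the markets of our lower bounds. Our results are the following.

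\begin{itemize}
\item {\bf Theorem~\ref{thm:broadcast}.} If the auctioneer can broadcast one number, there is a credible exchange with loss at most $1$ in every market. This is a short observation about a rule from~\cite{SHA16}, and it is the benchmark for the other results.

\item {\bf Theorems~\ref{thm:lower} and~\ref{thm:upper}.} Let $n$ buyers and $n$ sellers draw independent types from known distributions $F$ and $G$ whose densities are positive and Lipschitz near the clearing price. Every credible centralized exchange has loss at least $(C(F,G)-o(1))\sqrt n$, where $C(F,G)>0$ is explicit. With ideal commitments this bound is attained, by an exchange that breaks even in expectation. For uniform types $C=1/(4\sqrt\pi)$, and posting the price $1/2$ attains it.

\item {\bf Theorem~\ref{thm:linear}.} Suppose the distributions have full support and depend on one of finitely many states, not all with the same clearing price. Then every credible centralized exchange has loss $\Omega(n)$, even if the auctioneer does not know the state.

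\item {\bf Theorem~\ref{thm:states}.} For every $m$ and $\eps>0$, there is a market with $m$ states, differing in demand and in the number of sellers, where for large $n$ no credible centralized exchange obtains more than a $1/m+\eps$ fraction of the optimum. A posted price always obtains a $1/m$ fraction, up to an additive $O(\sqrt n)$.
\end{itemize}

The lower bounds place no restriction on rounds, deposits, cryptography, or the auctioneer's profit. They allow the exchange to be randomized, asymmetric, and tailored to the distributions.

\subsection{Related Work}

Several papers after~\cite{CFK} compare public and private communication. The closest to ours is by Chung, Wu, and Shi~\cite{CWS25}. They separate the platform from the seller and point out that a platform can report different prices to the two sides. They prove that without broadcast or a public-key infrastructure, no auction is incentive compatible both for buyers and for platform--buyer coalitions. Like ours, their theorem covers multi-round cryptographic protocols. It relies on resistance to collusion, whereas we require only that the auctioneer alone not gain. Under our weaker requirement nontrivial exchanges exist, and the problem is to find the best one.

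Banchio, Skrzypacz, and Yang~\cite{BSY25} show that no static optimal auction is credible when the seller's cost is private. A public announcement restores credibility, but so does a centralized ascending auction. Ganesh and Zhang~\cite{GZ25} extend~\cite{CFK} to matroids and show that the deferred revelation auction needs more collateral over private channels. We know of no earlier result in which the auctioneer's own incentives force a loss on all centralized strategyproof protocols that broadcast avoids. Ferreira and Parkes~\cite{FP23} study credibility of on-chain exchanges, where the auctioneer's power is to reorder public transactions.

With a trusted auctioneer, exact efficiency is unattainable without a subsidy~\cite{MS83}, but McAfee's strategyproof double auction gives up at most one trade~\cite{McA92}. Segal-Halevi, Hassidim, and Aumann~\cite{SHA16} achieve this with a single price. That a fixed price loses order $\sqrt n$ is classical (see~\cite{GS89}). Our contribution is that, without broadcast, every credible strategyproof exchange does too.

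Our deviation uses two known ideas. An adversary who controls an unauthenticated network can run a separate honest execution with each party, as Barak, Canetti, Lindell, Pass, and Rabin~\cite{BCLPR05} emphasize. An intermediary who posts prices to traders in sequence while holding stock is studied in~\cite{GKL17}.

\subsection{Technical overview}

Cryptography can prove to a trader that her price was computed correctly from a list of orders. It cannot prove that the orders are real.

\begin{example}\label{ex:dealer}
The auctioneer invents a crowd of traders in which supply is plentiful, and honestly runs the exchange between this crowd and one real seller. He repeats this with other sellers until he has bought a unit. He then invents a crowd in which demand is plentiful and runs the exchange with real buyers, one at a time, until he has sold the unit. Then he starts again. Every proof verifies, every commitment is opened, and no deposit is forfeited.
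\end{example}

This deviation is profitable against the obvious exchanges. Ruling out \emph{all} exchanges takes more work. An exchange with loss $O(\sqrt n)$ can charge a spread of order $n^{-1/4}$ and so pay the auctioneer order $n^{3/4}$ for being honest. The deviation must preserve this income up to an error of $o(\sqrt n)$. Buying first and selling afterwards is too crude, because it leaves order $\sqrt n$ units unsold. Holding one unit at a time, and visiting the traders in the right order, is accurate enough.

The lower bound then has two steps. Let $Z$ be the excess demand at the ex-ante clearing price, which is of order $\sqrt n$. First, the auctioneer can draw his invented crowds from the true distribution reweighted by a function of $Z$. Credibility therefore forces the markups on each side to be almost uncorrelated with $Z$. Second, the exchange must still remove the imbalance $Z$. Moving the price slightly would do so at second-order cost. Once average transaction prices cannot respond, each unit of imbalance costs a constant.

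The cheapest way to remove imbalance is not always rationing. One can also offer a distant price with small probability and shift the usual price to keep the expected markup at zero. Such lotteries match the lower bound.

\subsection{Paper organization}

\S\ref{sec:prelim} gives the model, and \S\ref{sec:broadcast} gives the exchange with broadcast. \S\ref{sec:dealer} analyzes the deviation of Example~\ref{ex:dealer}. The lower bound for independent types is in \S\ref{sec:lower}, and the matching exchange is in \S\ref{sec:upper}. \S\ref{sec:uncertain} treats uncertain markets, and \S\ref{sec:conclusion} discusses limitations. Two routine estimates are in Appendix~\ref{app:background}.

\section{Preliminaries}\label{sec:prelim}

A \emph{market} has $n$ buyers and $n'\le n$ sellers. Each seller owns one unit of a good and each buyer wants one. Buyers' values $v_i$ are drawn from $F$ and sellers' costs $c_j$ from $G$, all independently, where $F$ and $G$ are atomless distributions on $[0,1]$. We call both values and costs \emph{types} and write $D=1-F$. Utilities are quasilinear. All units and money pass through the auctioneer. He starts with no units and has no value for them. His \emph{profit} is what he collects from real buyers minus what he pays to real sellers.

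\vspace{1mm}\noindent{\bf Communication model.} In the \emph{centralized} model each trader has only a private channel to the auctioneer. She observes the sequence of her own messages and her own outcome, and the auctioneer decides when each conversation advances. With \emph{public broadcast}, a message can also be sent so that all traders receive the same copy.

\begin{definition}[Exchange]\label{def:exchange}
An \emph{exchange} consists of a randomized program for the auctioneer, whose input is the set of traders present, and a randomized program for traders, whose input is the trader's name, side, and type. The programs are public and may depend on the description of the market. For every finite set of traders and all types, the honest run terminates with probability one, and:
\begin{enumerate}
\item[(E1)] equally many buyers and sellers trade;
\item[(E2)] each trader who trades does so at a price in $[0,1]$, which may differ between traders, and every other trader has net payment zero.
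\end{enumerate}
\end{definition}

The programs may use any cryptography, and may require deposits that honest runs return. Traders may generate keys, but they hold no credentials certified in advance. Hence the auctioneer can run the program of any trader.

An exchange is \emph{strategyproof} if, for every set of traders and all types, following her program maximizes each trader's expected utility when everyone else follows theirs, and this expected utility is nonnegative. Thus the term includes individual rationality. Apart from individual rationality, our lower bounds use only that no trader gains by running her program on a false type.

\begin{definition}[Safe Deviation/Credible Exchange]
Suppose the real traders follow their programs. A strategy of the auctioneer is a \emph{safe deviation} if, with probability one, (i) each real trader's observations could arise with an honest auctioneer and some set of other traders, and (ii) he delivers to real buyers no more units than he obtains from real sellers. An exchange is \emph{$\gamma$-credible} if no safe deviation raises his expected profit by more than $\gamma$. It is \emph{credible} if it is $0$-credible.
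\end{definition}

The \emph{gains from trade} are the total value of the buyers who trade minus the total cost of the sellers who trade. We write $\gft$ for their expectation in the honest run, and $\opt$ for the expectation of their maximum subject to (E1). The \emph{loss} is $\opt-\gft$.

\subsection{Random prices}

We use Myerson's characterization in the following form.

\begin{lemma}[\cite{Mye81}]\label{lem:myerson}
Fix a strategyproof exchange, a trader $i$, and the set and types of the other traders. There is a random price $P_i\in[0,1]$ such that, for all but countably many types of $i$, her probability of trading and her expected payment are those of a take-it-or-leave-it offer at $P_i$.
\end{lemma}
\begin{proof}
Let $i$ be a buyer who, with value $v$, trades with probability $x(v)$ and pays $t(v)$ in expectation. By (E2) and individual rationality, $t(0)=0$. Myerson's characterization then says that $x$ is nondecreasing and $t(v)=vx(v)-\int_0^v x$. Let $P_i$ have distribution function $x(v+)$ on $[0,1)$, with the remaining mass at $1$. Then $\Pr[P_i\le v]=x(v)$ and $\E[P_i\ind{P_i\le v}]=t(v)$ at every continuity point $v<1$ of $x$. For a seller, reflect types and prices about $1/2$.
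\end{proof}

When the other types are random, we draw $P_i$ conditionally on them using fresh randomness, so $P_i$ is independent of the type of $i$.

A \emph{clearing price} is a $p^*$ with $nD(p^*)=n'G(p^*)$; one exists by continuity. Define
\[
W^*=n\,\E[(v-p^*)^+]+n'\,\E[(p^*-c)^+],
\]
\[
L_B(p)=\int_{p^*}^p (v-p^*)\,dF(v),\qquad L_S(p)=\int_{p^*}^p (c-p^*)\,dG(c).
\]
The integrals are oriented, so both functions are nonnegative. Here and below, a subscript $i$ on such a function stands for the side, $B$ or $S$, of trader $i$.

\begin{observation}\label{obs:loss}
We have $\opt\le W^*$, and every strategyproof exchange satisfies
\[
W^*-\gft=\sum_i\E[L_i(P_i)].
\]
\end{observation}
\begin{proof}
Let $x_i$ indicate that $i$ trades. By (E1) the gains from trade equal $\sum_i(v_i-p^*)x_i+\sum_j(p^*-c_j)x_j$, which gives the first claim. A buyer offered $p$ contributes $\E[(v-p^*)^+]-L_B(p)$ to the expectation of this sum, and a seller offered $p$ contributes $\E[(p^*-c)^+]-L_S(p)$. Now apply Lemma~\ref{lem:myerson}.
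\end{proof}

\section{A Credible Exchange with Public Broadcast}\label{sec:broadcast}

We use the SBBA rule of~\cite{SHA16}.

\begin{definition}[Single-Price Exchange with Public Broadcast]\leavevmode
\begin{itemize}
\item Each trader privately sends her type to the auctioneer.
\item He sorts them as $v_1\ge v_2\ge\cdots$ and $c_1\le c_2\le\cdots$, with $c_{n'+1}=\infty$. Let $k$ be the largest index with $c_k\le v_k$. If there is none, nobody trades.
\item If $c_{k+1}\le v_k$, the first $k$ buyers and the first $k$ sellers trade at price $c_{k+1}$. Otherwise the first $k-1$ buyers and a uniformly random $k-1$ of the first $k$ sellers trade at price $v_k$.
\item He broadcasts the price and privately tells each trader whether she trades.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:broadcast}
The single-price exchange with public broadcast is strategyproof. For every joint distribution of traders and types, it is credible and has loss at most $1$.
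\end{theorem}
\begin{proof}
The rule is dominant-strategy truthful and individually rational by~\cite[Theorem~1]{SHA16}. It removes at most one buyer and one seller from an optimal allocation, so it loses at most $1$. The honest profit is zero. In a safe deviation, every real trader who trades does so at the broadcast price, and at least as many real sellers trade as real buyers. So the profit is at most zero.
\end{proof}

Without broadcast, the same argument works if the price is written into the rules. The \emph{posted-price exchange} at $p$ asks each trader whether she is willing to trade at $p$, and rations the longer side uniformly at random.

\begin{observation}\label{obs:posted}
Every posted-price exchange is centralized, strategyproof, and credible. At $p=p^*$ it has $\gft\ge W^*-\sqrt n$. In particular, $\opt\ge W^*-\sqrt n$.
\end{observation}
\begin{proof}
A trader trades only at $p$ and only if she agrees, so she does best to answer truthfully. Credibility follows as in Theorem~\ref{thm:broadcast}. The excess demand $Z$ at $p^*$ has mean zero and variance at most $n$. Each of the $|Z|$ rationed traders costs at most $1$ relative to $W^*$.
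\end{proof}

\section{A Centralized Auctioneer Can Act as a Dealer}\label{sec:dealer}

Fix a market and a centralized exchange. A \emph{story} for trader $i$ is a probability distribution over sets of other traders and their types. Her \emph{true story} is the one given by the market. To \emph{approach} $i$, the auctioneer samples from her story and runs the exchange honestly with her, playing all the other traders himself with fresh randomness. To \emph{dismiss} $i$, he runs the exchange as if she were alone. By (E1) and (E2), she then neither trades nor pays.

\begin{definition}[Dealer Deviation]
Fix a story for each trader, an ordering of the buyers, and an ordering of the sellers.
\begin{itemize}
\item When the auctioneer holds no unit, he approaches the next seller.
\item When he holds a unit, he approaches the next buyer.
\item When the list he needs is exhausted, he dismisses all remaining traders.
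\end{itemize}
\end{definition}

Let $q_i$ be the probability that $i$ trades if approached, and let $t_i\in[0,q_i]$ be the expected amount that she pays or receives. Let $Q_B,T_B$ be the sums of $q_i,t_i$ over buyers, and $Q_S,T_S$ the sums over sellers.

\begin{lemma}\label{lem:dealer}
The dealer deviation is safe. Its expected number $V$ of sales to buyers does not depend on the orderings, and
\[
\min\{Q_B,Q_S\}-\sqrt n\le V\le\min\{Q_B,Q_S\}.
\]
Its expected profit $\Pi$ satisfies the following.
\begin{enumerate}
\item[(a)] For all orderings and all $a,b\in[0,1]$,
\[
\Pi\ge(a-b)V-1-\sum_{\text{buyers }i}|t_i-aq_i|-\sum_{\text{sellers }j}|t_j-bq_j|.
\]
\item[(b)] If $Q_B,Q_S>0$, then for some orderings, $\Pi\ge(T_B/Q_B-T_S/Q_S)\,V-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each trader takes part in an honest run, and a buyer is approached only when a unit is available. So the deviation is safe.

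Sample in advance the outcome that each trader would have if approached. These outcomes are independent. Let $X$ buyers and $Y$ sellers trade in them. The deviation sells exactly $\min\{X,Y\}$ units and buys at most one more. So $V=\E[\min\{X,Y\}]$. The bounds on $V$ follow because $X$ and $Y$ have means $Q_B$ and $Q_S$ and standard deviations at most $\sqrt n/2$.

Let $\alpha_i$ be the probability that $i$ is approached. This event is determined by the outcomes of the other traders. Hence
\[
\Pi=\sum_{\text{buyers}}\alpha_it_i-\sum_{\text{sellers}}\alpha_jt_j,\qquad
\sum_{\text{buyers}}\alpha_iq_i=V,\qquad
\sum_{\text{sellers}}\alpha_jq_j\le V+1.
\]
Part (a) follows since $0\le\alpha_i\le1$.

For (b), order the buyers by decreasing $t_i/q_i$ and the sellers by increasing $t_j/q_j$. Traders with $q_i=0$ contribute nothing and may go last. Along each list, $\alpha$ is nonincreasing. Chebyshev's sum inequality with weights $q_i$ therefore gives
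\[
\sum_{\text{buyers}}\alpha_it_i\ge\frac{T_B}{Q_B}\,V,\qquad
\sum_{\text{sellers}}\alpha_jt_j\le\frac{T_S}{Q_S}\,(V+1).
\]
Finally, $T_S/Q_S\le1$.
\end{proof}

The deviation only runs honest programs. This is why cryptography and deposits play no role in our lower bounds.

\section{Public Broadcast is Necessary for Independent Types}\label{sec:lower}

Call a market \emph{smooth} if $n'=n$ and $F,G$ have densities $f,g$ that are positive and Lipschitz in a neighborhood of a clearing price $p^*\in(0,1)$. In this section and the next, $F$ and $G$ are fixed, the market is smooth, and $n\to\infty$. Let $q^*=D(p^*)=G(p^*)\in(0,1)$. The excess demand
\[
Z=\#\{i:v_i>p^*\}-\#\{j:c_j<p^*\}
\]
has mean zero and variance $\sigma^2n$, where $\sigma=\sqrt{2q^*(1-q^*)}$.

Offering a trader $p$ in place of $p^*$ reduces the expected excess demand by an amount $\Delta(p)$, and produces an expected \emph{markup} $R(p)$ over $p^*$:
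\begin{align*}
\Delta_B(p)&=q^*-D(p), & R_B(p)&=(p-p^*)D(p),\\
\Delta_S(p)&=G(p)-q^*, & R_S(p)&=(p-p^*)G(p).
\end{align*}
Near $p^*$, the ratio $\Delta/R$ is about $\lambda_B=f(p^*)/q^*$ for buyers and $\lambda_S=g(p^*)/q^*$ for sellers. Define
\[
N_B=\Delta_B-\lambda_BR_B,\qquad N_S=\Delta_S-\lambda_SR_S.
\]
Thus $N(p)$ is the reduction in excess demand that remains after the markup has been cancelled by small price changes for other traders on the same side. By Lemma~\ref{lem:estimates}, uniformly in $p\in[0,1]$,
\begin{equation}\label{eq:estimates}
L_i(p)=\Theta\big((p-p^*)^2\big),\quad |N_i(p)|=O(L_i(p)),\quad |\Delta_i(p)|+|R_i(p)|=O(|p-p^*|).
\end{equation}
Define the costs $\kappa_+$ and $\kappa_-$ of removing a unit of excess demand or supply by
\[
\frac1{\kappa_+}=\sup_{i\in\{B,S\},\ p\ne p^*}\frac{N_i(p)}{L_i(p)},\qquad
\frac1{\kappa_-}=\sup_{i\in\{B,S\},\ p\ne p^*}\frac{-N_i(p)}{L_i(p)}.
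\]
Both suprema are finite by~\eqref{eq:estimates}. Both are at least $1$, because $N_B(1)=q^*\ge L_B(1)$ and $-N_S(0)=q^*\ge L_S(0)$. So $\kappa_\pm\in(0,1]$.

Let $\xi$ be standard normal with density $\phi$ and distribution function $\Phi$. Let $z^*$ solve $\Phi(z^*)=\kappa_+/(\kappa_++\kappa_-)$. Our constant is the newsvendor cost
\begin{equation}\label{eq:C}
C(F,G)=\sigma\,\E\big[\kappa_+(\xi-z^*)^++\kappa_-(z^*-\xi)^+\big]=\sigma(\kappa_++\kappa_-)\phi(z^*)>0.
\end{equation}

Consider a sequence of centralized strategyproof exchanges that are $\gamma_n$-credible with $\gamma_n=o(\sqrt n)$. Suppose that
\begin{equation}\label{eq:small}
\Lambda:=\sum_i\E[L_i(P_i)]=O(\sqrt n).
\end{equation}
By~\eqref{eq:estimates} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:three-quarters}
\sum_i\E\big[|\Delta_i(P_i)|+|R_i(P_i)|\big]=O(n^{3/4}).
\end{equation}
Let $Z_i$ be the value of $Z$ after the type of $i$ is replaced by a fresh independent draw. Then $Z_i$ is distributed as $Z$, it is independent of the type of $i$, and $|Z-Z_i|\le1$. The next lemma says that markups cannot respond to excess demand.

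\begin{lemma}\label{lem:rigid}
Under these assumptions, let $h=h_n$ be functions with $|h|\le2$ and $\E[h(Z)]=0$. Then
\[
A_B:=\sum_{\text{buyers}}\E[h(Z_i)R_B(P_i)]\quad\text{and}\quad A_S:=\sum_{\text{sellers}}\E[h(Z_j)R_S(P_j)]
\]
are both $o(\sqrt n)$.
\end{lemma}
\begin{proof}
Let $Q$ be the expected number of units traded in the honest run. Let $M_B$ and $M_S$ be the sums of $\E[R_i(P_i)]$ over buyers and over sellers. Buyers pay $p^*Q+M_B$ and sellers receive $p^*Q+M_S$ in expectation, so the honest profit is $M_B-M_S$. Put $J=\sum_{\text{buyers}}\E[h(Z_i)\Delta_B(P_i)]$. By~\eqref{eq:three-quarters}, all of $M_B$, $M_S$, $A_B$, $J$, and $Q-nq^*$ are $O(n^{3/4})$. Since $\Delta_B=\lambda_BR_B+N_B$, equations~\eqref{eq:estimates} and~\eqref{eq:small} also give
\[
|J|=O(|A_B|+\sqrt n).
\]

Choose $\eta\in\{-1/2,1/2\}$ with $\eta A_B=|A_B|/2$. The weight $1+\eta h(Z_i)$ is nonnegative and has mean one. Give each buyer $i$ her true story reweighted by the conditional expectation of this weight given the other types. Under this story, a function $u(P_i)$ has expectation $\E[(1+\eta h(Z_i))u(P_i)]$. Give each seller her true story. Then
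\[
Q_B=Q-\eta J,\quad T_B=p^*Q_B+M_B+\eta A_B,\qquad Q_S=Q,\quad T_S=p^*Q_S+M_S.
\]
Both $Q_B$ and $Q_S$ are $\Theta(n)$. By Lemma~\ref{lem:dealer}, both $V/Q_B$ and $V/Q_S$ are $1-O((|A_B|+\sqrt n)/n)$. Therefore
\begin{align*}
M_B-M_S+\gamma_n
&\ge(M_B+\eta A_B)\frac V{Q_B}-M_S\frac V{Q_S}-1\\
&\ge M_B-M_S+\frac{|A_B|}2-O\big(n^{-1/4}(|A_B|+\sqrt n)\big).
\end{align*}
The first line combines credibility with Lemma~\ref{lem:dealer}(b), in which the terms in $p^*$ cancel. The second uses that $M_B$, $M_S$, and $A_B$ are $O(n^{3/4})$. Rearranging gives $|A_B|=O(\gamma_n+n^{1/4})=o(\sqrt n)$.

For $A_S$, reweight the sellers' stories instead. The profit now changes by $-\eta A_S$, with the same error term in $|A_S|$, so we choose $\eta$ with $-\eta A_S=|A_S|/2$.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{thm:lower}
In a smooth market, every sequence of centralized, strategyproof, $o(\sqrt n)$-credible exchanges has loss at least $(C(F,G)-o(1))\sqrt n$.
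\end{theorem}
\begin{proof}
By Observation~\ref{obs:loss} and Lemma~\ref{lem:benchmark}, the loss is $\Lambda-O(\log n)$. So it suffices to show $\liminf\Lambda/\sqrt n\ge C(F,G)$ along every subsequence that satisfies~\eqref{eq:small}.

Fix a Lipschitz function $h_0:\mathbb R\to[-\kappa_-,\kappa_+]$ with $\E[h_0(\xi)]=0$. Put
\[
h(z)=h_0\Big(\frac z{\sigma\sqrt n}\Big)-e_n,\qquad e_n=\E\Big[h_0\Big(\frac Z{\sigma\sqrt n}\Big)\Big].
\]
Then Lemma~\ref{lem:rigid} applies to $h$, and $e_n\to0$ by the central limit theorem.

Let $x_i$ indicate that $i$ trades in the honest run. Set $y_i=\ind{v_i>p^*}-x_i$ for a buyer and $y_j=x_j-\ind{c_j<p^*}$ for a seller. By (E1), $Z=\sum_iy_i$, where the sum is over all traders. Condition on the types of the traders other than $i$. By Lemma~\ref{lem:myerson}, $y_i$ has the same conditional expectation as $\Delta_i(P_i)$. Likewise $|y_i|$ has the same conditional expectation as $|\Delta_i(P_i)|$, since both equal the probability that the type of $i$ lies between $p^*$ and $P_i$. Hence
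\begin{align*}
\E[h(Z)Z]&=\sum_i\E[h(Z_i)\,y_i]+O(n^{1/4})\\
&=\sum_i\E[h(Z_i)\,\Delta_i(P_i)]+O(n^{1/4})\\
&=\sum_i\E[h(Z_i)\,N_i(P_i)]+\lambda_BA_B+\lambda_SA_S+O(n^{1/4})\\
&\le\Lambda+o(\sqrt n).
\end{align*}
The first line uses $|h(Z)-h(Z_i)|=O(n^{-1/2})$ and $\sum_i\E|y_i|=O(n^{3/4})$, which follows from~\eqref{eq:three-quarters}. The second holds because, given the other types, $Z_i$ is independent of $y_i$ and $P_i$. The third is the definition of $N_i$. For the fourth, the definition of $\kappa_\pm$ gives $uN_i(p)\le L_i(p)$ for all $u\in[-\kappa_-,\kappa_+]$. The shift $e_n$ contributes $O(|e_n|\Lambda)=o(\sqrt n)$, and Lemma~\ref{lem:rigid} bounds $A_B$ and $A_S$.

The variables $Z/(\sigma\sqrt n)$ have mean zero and variance one and converge in distribution to $\xi$. So $\E[h(Z)Z]/\sqrt n\to\sigma\E[h_0(\xi)\xi]$, and
\[
\liminf\Lambda/\sqrt n\ge\sigma\,\E[h_0(\xi)\,\xi].
\]
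The step function equal to $-\kappa_-$ below $z^*$ and to $\kappa_+$ above $z^*$ has mean zero at $\xi$. Replace its jump by a linear ramp of width $\delta$ on an interval containing $z^*$. By continuity the interval can be placed so that the mean stays zero. Take this function as $h_0$ and let $\delta\to0$. The right side tends to $\sigma(\kappa_++\kappa_-)\phi(z^*)=C(F,G)$.
\end{proof}

\section{An Optimal Centralized Exchange}\label{sec:upper}

Let
\[
\bar p=p^*+\frac{z^*\sigma}{(f(p^*)+g(p^*))\sqrt n}.
\]
The expected excess demand at $\bar p$ is $-z^*\sigma\sqrt n+O(1)$. We first show that for a natural class of distributions, posting $\bar p$ is already optimal.

\begin{corollary}\label{cor:posted}
Consider a smooth market with positive densities on $(0,1)$. Suppose the virtual value $\varphi=v-D/f$ is nondecreasing and convex, and the virtual cost $\psi=c+G/g$ is nondecreasing and concave. Then the posted-price exchange at $\bar p$ has loss $(C(F,G)+o(1))\sqrt n$. For uniform types, $\bar p=1/2$ and $C=1/(4\sqrt\pi)$.
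\end{corollary}
\begin{proof}
We have $R_B'=-(\varphi-p^*)f$ and $R_S'=(\psi-p^*)g$. Also $\varphi(p^*)=p^*-1/\lambda_B$ and $\psi(p^*)=p^*+1/\lambda_S$. Integrating gives
\[
N_B(p)=\lambda_B\int_{p^*}^p(\varphi-\varphi(p^*))\,dF,\qquad
-N_S(p)=\lambda_S\int_{p^*}^p(\psi-\psi(p^*))\,dG.
\]
So $N_B(p)/L_B(p)$ is $\lambda_B$ times the average of the slopes $(\varphi(v)-\varphi(p^*))/(v-p^*)$ over $v$ between $p^*$ and $p$, with weights $|v-p^*|\,dF(v)$. These slopes are nonnegative and nondecreasing. Hence the ratio is nonnegative and is largest at $p=1$. Symmetrically, $-N_S/L_S$ is nonnegative and is largest at $p=0$. Thus
\[
\kappa_+=\E[v-p^*\mid v>p^*],\qquad \kappa_-=\E[p^*-c\mid c<p^*].
\]
Let $U$ be the excess demand at $\bar p$. Under uniform rationing,
\[
W^*-\gft=n\big(L_B(\bar p)+L_S(\bar p)\big)+\E[U^+]\,\E[v-p^*\mid v>\bar p]+\E[(-U)^+]\,\E[p^*-c\mid c<\bar p].
\]
The first term is $O(1)$. The variables $U/(\sigma\sqrt n)$ have bounded second moments and converge in distribution to $\xi-z^*$. Now use~\eqref{eq:C} and Lemma~\ref{lem:benchmark}. For uniform types, $\kappa_\pm=1/4$, $z^*=0$, and $\sigma=1/\sqrt2$.
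\end{proof}

For general smooth markets we use lotteries. Call a lottery over prices $P$ \emph{fair} if $\E[(P-\bar p)D(P)]=0$ when it is offered to a buyer, or $\E[(P-\bar p)G(P)]=0$ when it is offered to a seller.

\begin{lemma}\label{lem:lottery}
Fix a side $i$ and a price $p$. For all large $n$ and all small enough $\eta\ge0$, there is a fair lottery $P(i,p,\eta)$ for that side with
\[
\E[\Delta_i(P)]=\Delta_i(\bar p)+\eta N_i(p)+O(\eta^2+1/n),\qquad
\E[L_i(P)]=\eta L_i(p)+O(\eta^2+1/n).
\]
\end{lemma}
\begin{proof}
We treat buyers; for sellers replace $D$ by $G$ and $f$ by $g$. Let $P=p$ with probability $\eta$ and $P=\bar p+\delta$ otherwise, where
\[
(1-\eta)\,\delta\,D(\bar p+\delta)=-\eta\,(p-\bar p)D(p).
\]
Since $D\ge q^*/2$ near $p^*$, the intermediate value theorem gives a solution with $|\delta|\le4\eta/q^*$. As $\bar p-p^*=O(n^{-1/2})$, it satisfies $\delta=-\eta R_B(p)/q^*+O(\eta^2+1/n)$. The Lipschitz condition on $f$ gives
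\[
\E[\Delta_B(P)]-\Delta_B(\bar p)=\eta\Delta_B(p)+f(p^*)\delta+O(\eta^2+1/n),
\]
which is the first claim. The second follows from $L_B(\bar p+\delta)=O(\eta^2+1/n)$.
\end{proof}

To draw a price we use Blum's coin flipping~\cite{Blu83} with an \emph{ideal} commitment scheme, meaning one that is treated as both perfectly hiding and perfectly binding. The same idealization is made in~\cite{CFK,GZ25}. The auctioneer names the lottery and commits to a uniform $w\in[0,1)$. The trader replies with a uniform $w'$. He opens $w$, and $w+w'\bmod1$ selects the price.

Fix $\eps>0$. Choose sides $i_+,i_-$ and prices $p_+,p_-\neq p^*$ with
\[
\frac{N_{i_+}(p_+)}{L_{i_+}(p_+)}\ge\frac1{\kappa_++\eps},\qquad
\frac{-N_{i_-}(p_-)}{L_{i_-}(p_-)}\ge\frac1{\kappa_-+\eps}.
\]

\begin{definition}[Fair-Lottery Exchange]
Let $n$ be large. Unless exactly $n$ buyers and $n$ sellers are present, run the posted-price exchange at $\bar p$. Otherwise set aside the first $k=\lceil n^{3/4}\rceil$ traders on each side as the \emph{reserve}. No trader sends anything about her type until she is asked.

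\vspace{1mm}\noindent{\bf Polling phase:}
\begin{itemize}
\item Ask each trader outside the reserve whether she accepts $\bar p$. Let $X$ buyers and $Y$ sellers accept, and let $U=X-Y$.
\end{itemize}
{\bf Balancing phase:}
\begin{itemize}
\item If $\min\{X,Y\}<k$ or $|U|>n^{2/3}$, the reserve does not trade.
\item Otherwise let $(i,p)=(i_+,p_+)$ if $U\ge0$ and $(i,p)=(i_-,p_-)$ if $U<0$. Set $\eta=U/(kN_i(p))\ge0$. Offer each reserve trader on side $i$ an independent draw from $P(i,p,\eta)$, and offer $\bar p$ to the rest of the reserve. These offers are binding: whoever accepts trades at the offered price.
\end{itemize}
{\bf Resolution phase:}
\begin{itemize}
\item Let $U'$ be the number of accepting buyers minus the number of accepting sellers, counting both phases. Reject $|U'|$ of the accepting polled traders on the longer side. The other accepting polled traders trade at $\bar p$.
\end{itemize}
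\end{definition}

The lottery exists because $\eta=O(n^{-1/12})$. The last step is also feasible. If the reserve is used and $U'>0$, then $U'\le X+k-Y\le X$, and the case $U'<0$ is symmetric.

\begin{theorem}\label{thm:upper}
Consider a smooth market and assume ideal commitments. The fair-lottery exchange is centralized, strategyproof, and credible, and its expected profit is zero. Its loss is at most $(C(F,G)+O(\eps)+o(1))\sqrt n$. Consequently, the infimum of the loss over centralized, strategyproof, credible exchanges is $(C(F,G)+o(1))\sqrt n$.
\end{theorem}
\begin{proof}
A polled trader trades only at $\bar p$ and only if she accepts. A reserve trader receives a take-it-or-leave-it offer whose distribution she cannot affect, since the commitment is hiding. So the exchange is strategyproof.

Consider any safe deviation. Let $x_i$ indicate that real trader $i$ trades, and let $p_i$ be her price. The profit is
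\[
\sum_{\text{buyers}}(p_i-\bar p)x_i-\sum_{\text{sellers}}(p_j-\bar p)x_j+\bar p\,\Big(\sum_{\text{buyers}}x_i-\sum_{\text{sellers}}x_j\Big).
\]
A trader can trade at a price other than $\bar p$ only if the auctioneer names one of the fair lotteries before she has sent anything about her type. Condition on all that he has seen when he names it and commits to $w$. Her type still has its prior distribution. Her coin $w'$ is uniform and independent of her type, so the price follows the lottery independently of her type. Safety obliges him to open $w$ and to honor the offer. Hence $\E[(p_i-\bar p)x_i]=0$ for every trader. The last term above is nonpositive in every safe deviation and zero in the honest run. This proves credibility.

It remains to bound the loss. We have $\E[U]=-z^*\sigma\sqrt n+o(\sqrt n)$ and $\E[U^2]=O(n)$, and $U/(\sigma\sqrt n)$ converges in distribution to $\xi-z^*$. By Hoeffding's inequality the reserve goes unused with probability $e^{-\Omega(n^{1/3})}$, and this event contributes $o(1)$ to all the estimates below.

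Condition on a polling outcome for which the reserve is used. By Lemma~\ref{lem:lottery}, the expected excess demand of the reserve is
\[
-k\big(\Delta_B(\bar p)+\Delta_S(\bar p)\big)-k\eta N_i(p)+O(k\eta^2+1)=-U+O(n^{1/4}+U^2/k).
\]
Its standard deviation is at most $\sqrt k$. So $\E|U'|=O(n^{3/8})$.

Relative to $W^*$, an offer at a given price costs the value of $L$ at that price, and each rejection costs at most $1$ more. Thus
\begin{align*}
W^*-\gft&\le n\big(L_B(\bar p)+L_S(\bar p)\big)+\E[k\eta L_i(p)]+O(\E[U^2]/k+1)+\E|U'|\\
&\le\E\big[(\kappa_++\eps)U^++(\kappa_-+\eps)(-U)^+\big]+O(n^{3/8})\\
&=(C(F,G)+O(\eps)+o(1))\sqrt n.
\end{align*}
The first line uses Lemma~\ref{lem:lottery}, the second uses the choice of $p_\pm$, and the third uses~\eqref{eq:C}. Since $\opt\le W^*$, this bounds the loss. Letting $\eps\to0$ and applying Theorem~\ref{thm:lower} gives the last claim.
\end{proof}

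\section{Centralized Exchanges for Uncertain Markets}\label{sec:uncertain}

So far the designer has known the clearing price up to sampling noise. We now remove this knowledge. An \emph{$m$-state market} is given by probabilities $\pi_\theta>0$, ratios $\rho_\theta\in(0,1]$, and atomless distributions $F_\theta,G_\theta$ for $\theta=1,\dots,m$, none of which depend on $n$. State $\theta$ occurs with probability $\pi_\theta$. It has $n$ buyers and $\lfloor\rho_\theta n\rfloor$ sellers, with independent types from $F_\theta$ and $G_\theta$. The auctioneer initially observes only which traders are present. Profit and gains from trade are averaged over the state, and we write $\gft_\theta$ and $\opt_\theta$ for the values conditional on $\theta$.

\emph{Story $\theta$} is a trader's true story in state $\theta$, and $P_i^\theta$ is her random price under it. With broadcast, Theorem~\ref{thm:broadcast} still gives loss at most $1$.

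\begin{theorem}\label{thm:linear}
Suppose that every $\rho_\theta$ equals $1$, that every $F_\theta$ and $G_\theta$ has support $[0,1]$, and that the clearing prices $p_\theta$ are not all equal. There is $\beta>0$ such that, for all large $n$, every centralized, strategyproof, $\beta n$-credible exchange has loss at least $\beta n$.
\end{theorem}
\begin{proof}
Otherwise, along some sequence of $n$, there are $o(n)$-credible exchanges with loss $o(n)$. Their loss is then $o(n)$ in each state. By Observations~\ref{obs:loss} and~\ref{obs:posted}, $\sum_i\E[L_i^\theta(P_i^\theta)]=o(n)$, where $L^\theta$ is the function $L$ of state $\theta$. By full support, $L^\theta$ is bounded away from zero outside each neighborhood of $p_\theta$. Hence, for every $\theta$,
\begin{equation}\label{eq:concentrate}
\sum_i\E|P_i^\theta-p_\theta|=o(n).
\end{equation}
Together with (E1), this shows that the honest profit is $o(n)$.

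Choose states $\theta_1,\theta_2$ with clearing prices $a>b$, and note that $a,b\in(0,1)$. Run the dealer deviation in any fixed order, with story $\theta_1$ for all buyers and story $\theta_2$ for all sellers. This requires no knowledge of the true state. Condition on the true state $\theta$. By~\eqref{eq:concentrate} and continuity, $Q_B=nD_\theta(a)+o(n)$ and $Q_S=nG_\theta(b)+o(n)$. Both are $\Omega(n)$, so $V=\Omega(n)$. For a buyer, $|t_i-aq_i|\le\E|P_i^{\theta_1}-a|$, and for a seller, $|t_j-bq_j|\le\E|P_j^{\theta_2}-b|$. Lemma~\ref{lem:dealer}(a) now gives profit at least $(a-b)V-o(n)=\Omega(n)$ in every state, a contradiction.
\end{proof}

\begin{remark}\label{rem:rebates}
Theorem~\ref{thm:linear} survives without (E2), provided that a trader who is alone has net payment zero. Lemma~\ref{lem:myerson} then holds with an additional lump sum paid to the trader, which is independent of her type and nonnegative by individual rationality. The honest profit is $o(n)$ minus the expected total of the lump sums. Dismissing everyone earns zero, so this total is $o(n)$ in every state. It therefore adds only $o(n)$ to the error terms in Lemma~\ref{lem:dealer}(a).
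\end{remark}

The fraction lost can be arbitrarily close to one, and its worst case can be found exactly.

\begin{theorem}\label{thm:states}
In every $m$-state market, some posted-price exchange has $\gft\ge\opt/m-\sqrt n$. Conversely, for every $m$ and $\eps_0>0$ there is an $m$-state market with $\opt=\Theta(n)$ in which, for all large $n$, every centralized, strategyproof, credible exchange has $\gft\le(1/m+\eps_0)\opt$.
\end{theorem}
\begin{proof}
For the first claim, post a clearing price of a state that maximizes $\pi_\theta\opt_\theta$. Observation~\ref{obs:posted} applies in that state, and the gains are nonnegative in the others.

For the converse, we give each state its own range of useful prices. Each state also has a few buyers with much higher values. They matter little for the gains from trade, but they make the prices of all higher states attractive to the auctioneer.

\vspace{1mm}\noindent{\bf The market.} Fix $\eps\in(0,1/4]$. Put $s_{m+1}=\eps$, and for $\theta=m,\dots,1$ put
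\[
u_\theta=\eps s_{\theta+1},\qquad
K_\theta=2+\frac{2+\ln(1/u_\theta)}\eps+\ln\frac1{\eps^2u_\theta},\qquad
\ell_\theta=\frac{K_\theta}\eps,\qquad s_\theta=e^{-\ell_\theta}.
\]
Then $s_\theta<\eps^2u_\theta<s_{\theta+1}$. Let $\tau=\eps s_1$ and $\rho_\theta=\tau/s_\theta$, and let $\pi_\theta$ be proportional to $1/\ell_\theta$. In state $\theta$, costs are uniform on $[0,s_\theta]$, and
\[
D_\theta(p)=\min\Big\{1,\ \tau(1-p)\Big(\frac1p+\frac1{\eps\max\{p,u_\theta\}}\Big)\Big\}.
\]
For all states $\theta$ and $k$,
\begin{equation}\label{eq:demand}
D_\theta\le(1+1/\eps)D_k,\qquad D_\theta(p)\ge\tau(1-p)/p\quad\text{for }p\ge\eps s_1.
\end{equation}
Fix a centralized, strategyproof, credible exchange. Let $\mu_\theta$ be the distribution of $P_i^\theta$ for a uniformly random buyer $i$. Let $I_\theta=[\eps s_\theta,\eps^2u_\theta]$ and $a_\theta=\mu_\theta(I_\theta)$. Since at most $\rho_\theta n$ buyers trade in state $\theta$,
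\begin{equation}\label{eq:supply}
\int D_\theta\,d\mu_\theta\le\tau/s_\theta.
\end{equation}

\vspace{1mm}\noindent{\bf Gains in state $\theta$ require prices in $I_\theta$.} Match the sellers to the highest buyers with values above $s_\theta$. By the law of large numbers and~\eqref{eq:demand},
\[
\liminf_n\frac{\opt_\theta}n\ge\int_{s_\theta}^1\min\{D_\theta(p),\rho_\theta\}\,dp\ge\int_{s_\theta}^1\frac{\tau(1-p)}p\,dp\ge\tau(\ell_\theta-1).
\]
As $\ell_\theta\ge2/\eps$, we get $\opt_\theta\ge(1-\eps)n\tau\ell_\theta$ for large $n$.

A buyer offered $p$ receives expected value $H(p)=pD_\theta(p)+\int_p^1D_\theta$. The formula for $D_\theta$ gives
\[
H(p)\le\tau\Big(\ln\frac1p+1+\frac{2+\ln(1/u_\theta)}\eps\Big).
\]
For $p<s_\theta$ we also have $H(p)\le H(s_\theta)+s_\theta D_\theta(p)$. So for every $p$,
\[
H(p)\le\tau\ell_\theta\,\ind{p\le\eps^2u_\theta}+\tau(K_\theta-1)+s_\theta D_\theta(p).
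\]
By~\eqref{eq:demand} and~\eqref{eq:supply}, $\mu_\theta([0,\eps s_\theta))\le2\eps$. Integrating against $\mu_\theta$, and using~\eqref{eq:supply} and $K_\theta=\eps\ell_\theta$, gives $\gft_\theta\le n\tau\ell_\theta(a_\theta+3\eps)$. By the choice of $\pi$,
\begin{equation}\label{eq:ratio}
\frac{\gft}{\opt}\le\frac{\sum_\theta a_\theta+3m\eps}{m(1-\eps)}.
\end{equation}

\vspace{1mm}\noindent{\bf The auctioneer can imitate a higher state.} The $\rho_\theta$ are distinct, so for large $n$ the number of sellers reveals the state to him. He can therefore deviate in one state only, and credibility must hold in each state separately.

Call $\theta$ \emph{active} if $a_\theta\ge\eps$. Suppose the true state $\theta$ is active, and let $k>\theta$. Give the buyers story $k$ and the sellers story $\theta$. Then $Q_S$ and $T_S$ are the honest volume and the honest payment to sellers. By~\eqref{eq:demand} and~\eqref{eq:supply},
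\[
\frac{Q_S}n\ge a_\theta D_\theta(\eps^2u_\theta)\ge\frac{(1-\eps)\tau}{\eps^2s_{\theta+1}}\ge\frac{(1+1/\eps)\tau}{s_k}\ge\int D_\theta\,d\mu_k=\frac{Q_B}n.
\]
If $Q_B>0$, then Lemma~\ref{lem:dealer}(b) gives profit at least $T_B-T_S-\sqrt n-1$, because $T_B\le Q_B$ and $Q_B-\sqrt n\le V\le Q_S$. Here $T_B=n\int pD_\theta\,d\mu_k$, while the honest profit is $n\int pD_\theta\,d\mu_\theta-T_S$. Write $r_\theta(p)=\eps pD_\theta(p)/\tau$. Credibility gives
\begin{equation}\label{eq:imitate}
\int r_\theta\,d\mu_\theta\ge\int r_\theta\,d\mu_k-O(n^{-1/2}).
\end{equation}
This also holds if $Q_B=0$, since the integral on the right then vanishes.

\vspace{1mm}\noindent{\bf Adding the constraints.} We claim that for $\theta<k$ and all $p$,
\begin{equation}\label{eq:pointwise}
\min\{1,r_\theta(p)\}\ge r_k(p)+\ind{p\in I_k}-3\eps.
\end{equation}
Indeed, $r_k(p)\le\eps+(1-p)\min\{1,p/u_k\}$ for all $p$. Also $r_\theta(p)\ge1-p$ for $p\ge u_\theta$, and $u_\theta\le\eps s_k$. Below $I_k$ we have $r_k\le2\eps$, so the right side of~\eqref{eq:pointwise} is negative. On $I_k$ we have $r_k\le2\eps$, and the left side is at least $1-\eps$. Above $I_k$ the left side is at least $1-p\ge r_k(p)-\eps$. This proves the claim.

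Put $b_\theta=\int r_\theta\,d\mu_\theta\ge0$. For consecutive active states $\theta<k$, equations~\eqref{eq:imitate} and~\eqref{eq:pointwise} give $b_\theta\ge b_k+a_k-3\eps-o(1)$. The same three cases show that the right side of~\eqref{eq:pointwise} is at most $1$ for every $k$. So the lowest active state $k$ satisfies $1\ge b_k+a_k-3\eps$. Summing these inequalities, and adding the inactive states, yields
\[
\sum_\theta a_\theta\le1+4m\eps+o(1).
\]
By~\eqref{eq:ratio}, $\gft/\opt\le(1/m+7\eps+o(1))/(1-\eps)$. This is less than $1/m+\eps_0$ when $\eps$ is small and $n$ is large.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the revenue-optimal single-item auction, broadcast makes a simple protocol credible, but the same outcome can be reached without it. In a double auction, broadcast changes which outcomes can be reached. One public price gives loss at most $1$. Without it, the best credible strategyproof exchange has the same order of loss as a posted price in smooth markets, and the same worst-case guarantee as a posted price when the state is uncertain.

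These conclusions depend on the model. The lower bounds use the auctioneer's control of timing and the absence of certified identities. They concern strategyproof exchanges, and we make no claim about exchanges that are only Bayesian incentive compatible. Our proofs of Theorems~\ref{thm:lower} and~\ref{thm:states} use (E2). We do not expect Theorem~\ref{thm:lower} to hold if traders may be paid without trading, although in an open market anyone could collect such payments by registering false identities. The positive results assume that the auctioneer has no stock of his own. It would be interesting to determine the best centralized exchange when all conversations must proceed on a common clock.

\begin{thebibliography}{99}

\bibitem{AL20} M.~Akbarpour and S.~Li. Credible auctions: A trilemma. \emph{Econometrica} 88(2), 2020.

\bibitem{BSY25} M.~Banchio, A.~Skrzypacz, and F.~Yang. Dynamic threats to credible auctions. arXiv:2509.21439, 2025.

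\bibitem{BCLPR05} B.~Barak, R.~Canetti, Y.~Lindell, R.~Pass, and T.~Rabin. Secure computation without authentication. In \emph{CRYPTO}, 2005.

\bibitem{Blu83} M.~Blum. Coin flipping by telephone: A protocol for solving impossible problems. \emph{SIGACT News} 15(1), 1983.

\bibitem{CFK} T.~Chitra, M.~V.~X.~Ferreira, and K.~Kulkarni. Credible, optimal auctions via public broadcast. In \emph{AFT}, 2024. First posted on arXiv in 2023.

\bibitem{CWS25} H.~Chung, K.~Wu, and E.~Shi. Foundations of platform-assisted auctions. arXiv:2501.03141, 2025.

\bibitem{EFW22} M.~Essaidi, M.~V.~X.~Ferreira, and S.~M.~Weinberg. Credible, strategyproof, optimal, and bounded expected-round single-item auctions for all distributions. In \emph{ITCS}, 2022.

\bibitem{FP23} M.~V.~X.~Ferreira and D.~C.~Parkes. Credible decentralized exchange design via verifiable sequencing rules. In \emph{STOC}, 2023.

\bibitem{FW20} M.~V.~X.~Ferreira and S.~M.~Weinberg. Credible, truthful, and two-round (optimal) auctions via cryptographic commitments. In \emph{EC}, 2020.

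\bibitem{GZ25} A.~Ganesh and Q.~Zhang. Truthful, credible, and optimal auctions for matroids via blockchains and commitments. arXiv:2507.04592, 2025.

\bibitem{GKL17} Y.~Giannakopoulos, E.~Koutsoupias, and P.~Lazos. Online market intermediation. In \emph{ICALP}, 2017.

\bibitem{GS89} T.~A.~Gresik and M.~A.~Satterthwaite. The rate at which a simple market converges to efficiency as the number of traders increases: An asymptotic result for optimal trading mechanisms. \emph{Journal of Economic Theory} 48(1), 1989.

\bibitem{McA92} R.~P.~McAfee. A dominant strategy double auction. \emph{Journal of Economic Theory} 56(2), 1992.

\bibitem{Mye81} R.~B.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6(1), 1981.

\bibitem{MS83} R.~B.~Myerson and M.~A.~Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory} 29(2), 1983.

\bibitem{SHA16} E.~Segal-Halevi, A.~Hassidim, and Y.~Aumann. SBBA: A strongly-budget-balanced double-auction mechanism. In \emph{SAGT}, 2016. arXiv:1607.05139.

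\end{thebibliography}

\appendix

\section{Mathematical Background}\label{app:background}

\begin{lemma}\label{lem:estimates}
In a smooth market, the estimates~\eqref{eq:estimates} hold uniformly in $p\in[0,1]$.
\end{lemma}
\begin{proof}
Let $x=p-p^*$. In a neighborhood of $p^*$,
\[
\Delta_B(p)=f(p^*)x+O(x^2),\quad R_B(p)=q^*x+O(x^2),\quad L_B(p)=\tfrac12f(p^*)x^2+O(|x|^3).
\]
The linear terms cancel in $N_B$, so $N_B(p)=O(x^2)$. Outside a small neighborhood, all four functions are bounded. There $L_B$ is also bounded away from zero, since it is nondecreasing as $p$ moves away from $p^*$. The argument for sellers is the same.
\end{proof}

\begin{lemma}\label{lem:benchmark}
In a smooth market, $0\le W^*-\opt=O(\log n)$.
\end{lemma}
\begin{proof}
Let $\Gamma(p)=\sum_i(v_i-p)^++\sum_j(p-c_j)^+$, so that $W^*=\E[\Gamma(p^*)]$. The optimal gains from trade equal $\min_p\Gamma(p)$: every $\Gamma(p)$ is an upper bound, and a price that clears the realized market attains it.

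Let $Z(p)$ be the realized excess demand at $p$. It is nonincreasing and equals $-\Gamma'(p)$ almost everywhere. Hence
\[
\Gamma(p^*)-\min_p\Gamma(p)=\int_{p^*}^1Z(p)^+\,dp+\int_0^{p^*}(-Z(p))^+\,dp.
\]
By smoothness and monotonicity, there is $\zeta>0$ with $\E[Z(p)]\le-\zeta n(p-p^*)$ for all $p>p^*$. The variance of $Z(p)$ is at most $n$. For $a>0$ we have both $(y-a)^+\le|y|$ and $(y-a)^+\le y^2/(4a)$. Applying these to $y=Z(p)-\E[Z(p)]$ and $a=-\E[Z(p)]$ gives
\[
\E[Z(p)^+]\le\min\Big\{\sqrt n,\ \frac1{4\zeta(p-p^*)}\Big\}.
\]
The integral of this bound over $p>p^*$ is $O(\log n)$. The range $p<p^*$ is symmetric.
\end{proof}

\end{document}
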